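# A Short Proof of a Non-Asymptotic Error Bound for the Ensemble Kalman Filter: Whitening, Explicit Constants and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the non-asymptotic error estimator of Krishnanunni, Wittmer, Bui-Thanh and Nguyen for the Ensemble Kalman filter (EnKF) in linear inverse problems. Their theorem bounds the error by $c\varepsilon$, with an explicit $c$, outside an event whose probability involves two absolute constants. We show that this statement is false as printed, and we prove the two statements obtained by relaxing one requirement at a time. With absolute constants in the probability, the bound holds for every $\varepsilon>0$ with a different explicit $c$. With the printed $c$, or even a smaller one, it holds on the whole printed range of $\varepsilon$, provided one constant in the probability depends on the dimensions and on the size of the prior covariance. Neither dependence can be removed. Both results follow from one identity in whitened variables and one chi-square estimate.

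## 1 Introduction

The Ensemble Kalman filter (EnKF) replaces the prior covariance in the Kalman update by a sample covariance [2, 3]. Its convergence as the ensemble grows was studied by Le Gland et al. [4] and, for square root filters, by Kwiatkowski and Mandel [5]. Al-Ghattas and Sanz-Alonso [6] bounded the error of one update at a finite ensemble size, and time-uniform estimates have since been given by Del Moral et al. [7] and Cheng et al. [8]. Krishnanunni et al. [1] derived the EnKF from a randomized dual problem and stated an explicit $\infty$-norm error estimator. That estimator, Theorem 1 of [1], is the subject of this paper.

Let $0\ne A\in\mathbb R^{m\times n}$ be the forward map, $\mathbf d$ the data and $\mathbf u_0$ the prior mean. The prior and noise covariances $C$ and $\Sigma$ are positive definite. Put $B=\Sigma+ACA^T$ and $\mathbf r=\mathbf d-A\mathbf u_0$. Draw independent samples $\boldsymbol\delta^{(i)}\sim\mathcal N(0,C)$ and $\boldsymbol\sigma^{(i)}\sim\mathcal N(0,\Sigma)$ for $i=1,\dots,N$. Denote sample means by bars, and let $\widehat C=\frac1N\sum_i\boldsymbol\delta^{(i)}\boldsymbol\delta^{(i)T}$ and $\widehat B=\Sigma+A\widehat CA^T$. The MAP point and its ensemble approximation are

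$$
\mathbf u^{MAP}=\mathbf u_0+CA^TB^{-1}\mathbf r,\qquad
\mathbf u^{EnKF}_N=\mathbf u_0+\bar{\boldsymbol\delta}+\widehat CA^T\widehat B^{-1}\big(\mathbf r+\bar{\boldsymbol\sigma}-A\bar{\boldsymbol\delta}\big),
\tag{1}
$$

and the error is $e_{\mathbf u}=\|\mathbf u^{EnKF}_N-\mathbf u^{MAP}\|_\infty$.

To state the estimator, fix $0<\eta<1$ and abbreviate

$$
\alpha=\|A\|_\infty,\qquad \beta=\|B^{-1}\|_\infty,\qquad \gamma=\|C\|_\infty,\qquad \rho=\frac{\eta}{\alpha^2\beta\gamma}.
$$

Given $\varepsilon>0$, let $t>0$ solve $t(t+\gamma)=\varepsilon$. For constants $c_1,c_2>0$, define $\mathcal F=\mathcal E_1+2\mathcal E_2+6\mathcal E_3+\mathcal E_4+\mathcal E_5$, where

$$
\mathcal E_1=\exp\Big(\frac{-N\varepsilon^2}{4c_1n\|C^{1/2}\|_\infty^2}\Big),\qquad
\mathcal E_2=\exp\Big(\frac{-c_2N\varepsilon^2}{\gamma^2}\Big),\qquad
\mathcal E_3=\exp\Big(\frac{-c_2Nt^2}{\gamma^2}\Big),
$$

$$
\mathcal E_4=\exp\Big(\frac{-Nt^2}{4c_1n\|C^{1/2}\|_\infty^2}\Big),\qquad
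\mathcal E_5=\exp\Big(\frac{-Nt^2}{4c_1m\|\Sigma^{1/2}\|_\infty^2}\Big).
$$

Theorem 1 of [1], in which $c_1,c_2$ are absolute constants, makes two assertions. The first is that some $c$ independent of $\varepsilon$ satisfies

$$
\mathbb P[e_{\mathbf u}>c\varepsilon]\le\mathcal F\qquad\text{for }0<\varepsilon<\rho(\rho+\gamma).
\tag{2}
$$

The second is that one may take

$$
c=1+\|A^T\|_\infty(\nu_1+\nu_2),\qquad
\nu_1=\frac{\beta^2\big(\alpha^2\gamma\|\mathbf r\|_\infty+(1+\alpha)\|B\|_\infty\big)}{1-\eta},\qquad
\nu_2=\beta\|\mathbf r\|_\infty .
\tag{3}
$$

**The second assertion is false when $c_1,c_2$ are absolute, so the theorem cannot be proved verbatim.** In this work we prove the first assertion in full, and the second with a corrected value of $c_2$ (Theorem 1 below). Proposition 3 shows that such a correction is unavoidable.

The argument in [1] estimates the sample mean, the sample covariance and the dual variable separately. It imports two concentration theorems and the perturbation theory of linear systems. We instead measure the error in the norm of the prior, where the matrices that this perturbation theory has to control are contractions or are bounded by a single inequality $\widehat B\succeq B/\tau$. Section 2 derives the error identity, Section 3 proves the bounds, and Section 4 gives the counterexample.

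## 2 Derivation of an error identity in whitened variables

Vectors are written in boldface. An unmarked norm $\|\cdot\|$ is Euclidean or spectral, and $\preceq$ is the positive semidefinite order. We set $p=m+n$.

Write $\boldsymbol\delta^{(i)}=C^{1/2}\mathbf g^{(i)}$ and $\boldsymbol\sigma^{(i)}=\Sigma^{1/2}\mathbf h^{(i)}$, so that the vectors $\mathbf z^{(i)}=(\mathbf g^{(i)},\mathbf h^{(i)})$ are independent standard Gaussians in $\mathbb R^p$. Define

$$
H=AC^{1/2},\qquad W=\frac1N\sum_{i=1}^N\mathbf g^{(i)}\mathbf g^{(i)T},\qquad
\boldsymbol\xi=\bar{\boldsymbol\sigma}-A\bar{\boldsymbol\delta}=\big[-H,\ \Sigma^{1/2}\big]\,\bar{\mathbf z}.
$$

Then $B=\Sigma+HH^T$ and $\widehat B=\Sigma+HWH^T$. The two whitened gains differ by

$$
WH^T\widehat B^{-1}-H^TB^{-1}=(I-H^TB^{-1}H)(W-I)H^T\widehat B^{-1},
\tag{4}
$$

as one sees on multiplying from the right by $\widehat B=B+H(W-I)H^T$. Hence, by (1), the whitened error $\mathbf e=C^{-1/2}(\mathbf u_N^{EnKF}-\mathbf u^{MAP})$ is

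$$
\mathbf e=\bar{\mathbf g}+WH^T\widehat B^{-1}\boldsymbol\xi+(I-H^TB^{-1}H)(W-I)H^T\widehat B^{-1}\mathbf r .
\tag{5}
$$

## 3 Non-asymptotic error bounds for the linear inverse problem

All three terms of (5) are controlled on one event,

$$
\mathcal G_s=\big\{\|\bar{\mathbf z}\|\le s,\ \ \|W-I\|\le s(2+s)\big\},\qquad s>0 .
$$

Proposition 1 bounds the error on $\mathcal G_s$, and Proposition 2 bounds the probability of its complement. Theorem 1 then follows by choosing $s$. The problem data enter through

$$
q=\|B^{-1/2}H\|\,\|B^{-1/2}\mathbf r\|,\qquad \tau_0=\|\Sigma^{-1/2}B\Sigma^{-1/2}\|\ge1 .
$$

**Proposition 1 (Estimate of the whitened error).** *On $\mathcal G_s$,*

$$
\|\mathbf e\|\le\tau(1+q)\,s(2+s)
\tag{6}
$$

*holds with $\tau=\tau_0$. If $s\le\frac15$ or $\|B^{-1/2}H\|^2\le\frac12$, it also holds with $\tau=2$.*

*Proof.* In each case $\widehat B\succeq B/\tau$:

- We always have $\widehat B\succeq\Sigma\succeq B/\tau_0$.
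- If $s\le\frac15$, then $W\succeq I/2$, and so $\widehat B\succeq B/2$.
- If $\|B^{-1/2}H\|^2\le\frac12$, then $\widehat B\succeq\Sigma=B-HH^T\succeq B/2$.

Thus $\|\widehat B^{-1/2}B^{1/2}\|^2=\|B^{1/2}\widehat B^{-1}B^{1/2}\|\le\tau$.

Since $HH^T\preceq B$ and $HWH^T\preceq\widehat B$, the matrices $I-H^TB^{-1}H$ and $W^{1/2}H^T\widehat B^{-1/2}$ have norm at most one. The matrix $B^{-1/2}[-H,\Sigma^{1/2}]$ has orthonormal rows, so $\|B^{-1/2}\boldsymbol\xi\|\le s$. Also $\|W^{1/2}\|\le1+s$. Inserting these bounds into the factorizations

$$
\begin{aligned}
WH^T\widehat B^{-1}\boldsymbol\xi&=W^{1/2}\,(W^{1/2}H^T\widehat B^{-1/2})\,(\widehat B^{-1/2}B^{1/2})\,(B^{-1/2}\boldsymbol\xi),\\
H^T\widehat B^{-1}\mathbf r&=(H^TB^{-1/2})\,(B^{1/2}\widehat B^{-1}B^{1/2})\,(B^{-1/2}\mathbf r),
\end{aligned}
$$

we obtain from (5) that $\|\mathbf e\|\le s+\sqrt\tau\,s(1+s)+\tau q\,s(2+s)$. As $\tau\ge1$, this gives (6). ∎

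**Proposition 2 (Estimate of the failure probability).** *For all $s>0$ and $N\ge1$,*

$$
\mathbb P[\mathcal G_s^c]\le2\exp\Big(-\frac{Ns^2}{32p}\Big).
$$

*Proof.* A chi-square variable $V$ with $k$ degrees of freedom has $\mathbb Ee^{\theta V}=(1-2\theta)^{-k/2}$ for $\theta<\frac12$. For $V=N\|\bar{\mathbf z}\|^2$ and $\theta=\frac14$, Markov's inequality gives $\mathbb P[\|\bar{\mathbf z}\|>s]\le2^{p/2}e^{-Ns^2/4}$.

Next let $\mathbf x$ be a unit vector and $V=N\mathbf x^TW\mathbf x$, so that $k=N$. Markov's inequality with $2\theta=1-a^{-2}$ bounds $\mathbb P[V>Na^2]$ for $a>1$, and $\mathbb P[V<Na^2]$ for $0<a<1$, by

$$
e^{-N(a^2-1-2\log a)/2}\le e^{-N(a-1)^2/2}.
$$

Take $a=1\pm s/2$, the lower tail being absent if $s\ge2$. It follows that $|\mathbf x^T(W-I)\mathbf x|\le s+s^2/4$ except with probability $2e^{-Ns^2/8}$.

Choose a maximal $\frac14$-separated subset of the unit sphere in $\mathbb R^n$. By comparing volumes, it has at most $9^n$ points. For symmetric $M$, pick a unit $\mathbf v$ with $|\mathbf v^TM\mathbf v|=\|M\|$ and a point $\mathbf x$ of the subset within $\frac14$ of $\mathbf v$. Then

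$$
|\mathbf x^TM\mathbf x|\ge\|M\|-|(\mathbf v-\mathbf x)^TM(\mathbf v+\mathbf x)|\ge\tfrac12\|M\|.
$$

Applying this to $M=W-I$ and taking a union bound,

$$
\mathbb P[\mathcal G_s^c]\le(2^{p/2}+2\cdot9^n)\,e^{-Ns^2/8}\le16^p\,e^{-Ns^2/8}.
$$

A probability is at most its $(4p)$-th root, which proves the claim. ∎

**Theorem 1 (Non-asymptotic error bound for the EnKF).** *Let $N\ge1$, and let $c_1>0$ be arbitrary. The inequality*

$$
\mathbb P[e_{\mathbf u}>c\varepsilon]\le2\mathcal E_3\le\mathcal F
$$

*holds in each of the following cases.*

**(a)** *(Absolute constants.) For every $\varepsilon>0$, with*

$$
c_2=1,\qquad c=40\,p\,\tau_0(1+q)\,\gamma^{-3/2}.
$$

**(b)** *(The printed constant.) For $0<\varepsilon<\rho(\rho+\gamma)$, with*

$$
c_2=\frac{\min(1,\gamma)^3}{3200\,p^3},\qquad c=1+\|A^T\|_\infty\nu_2,
$$

*and hence also with the larger constant $c$ in (3).*

*Proof.* We use the elementary bounds $\|M\|\le\|M\|_\infty$ for symmetric $M$, $\|A\|\le\sqrt m\,\|A\|_\infty$, and $\|A\|\le\sqrt n\,\|A^T\|_\infty$.

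Put $L=\sqrt{32pc_2}$ and $s=Lt/\gamma$. Proposition 2 gives $\mathbb P[\mathcal G_s^c]\le2\mathcal E_3$. We have $e_{\mathbf u}\le\sqrt\gamma\,\|\mathbf e\|$ and $s(2+s)\le L(L+2)\varepsilon/\gamma^2$. So Proposition 1 shows that, on $\mathcal G_s$,

$$
e_{\mathbf u}\le\tau L(L+2)\,(1+q)\,\gamma^{-3/2}\,\varepsilon .
\tag{7}
$$

(a) Here $L=\sqrt{32p}\ge8$, so $L(L+2)\le40p$. Take $\tau=\tau_0$ in (7).

(b) Write $\gamma_0=\min(1,\gamma)$, so that $L=\gamma_0^{3/2}/(10p)$. The restriction on $\varepsilon$ says that $t<\rho$. If $s>\frac15$, then

$$
2p\le\frac{\gamma}{5L}<t<\frac1{\alpha^2\beta\gamma},\qquad\text{and so}\qquad
\|B^{-1/2}H\|^2\le m\alpha^2\beta\gamma<\tfrac12 .
$$

Hence $\tau=2$ is allowed whatever the value of $s$, and $\tau L(L+2)\le6L$. Moreover,

$$
q\le\beta\sqrt\gamma\,\|A\|\,\|\mathbf r\|\le p\sqrt\gamma\,\|A^T\|_\infty\nu_2,
\qquad\text{whence}\qquad
(1+q)\gamma^{-3/2}\le p\,\gamma_0^{-3/2}\big(1+\|A^T\|_\infty\nu_2\big).
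$$

Since $6Lp\gamma_0^{-3/2}<1$, the claim follows from (7). ∎

The two propositions also give an ensemble size directly.

**Corollary 1.** *Let $0<s\le\frac15$, $0<\zeta<1$ and $N\ge32(m+n)s^{-2}\log(2/\zeta)$. With probability at least $1-\zeta$,*

$$
\big\|C^{-1/2}(\mathbf u_N^{EnKF}-\mathbf u^{MAP})\big\|\le5s\big(1+\|B^{-1/2}\mathbf r\|\big).
$$

*Proof.* Use Proposition 2 and (6) with $\tau=2$, noting that $\|B^{-1/2}H\|\le1$. ∎

**Remark 1 (Small noise).** If $ACA^T$ is invertible, then $\|B^{-1/2}\mathbf r\|\le\|(ACA^T)^{-1/2}\mathbf r\|$ for every $\Sigma$. For a prescribed accuracy and confidence, Corollary 1 therefore gives one ensemble size that works at all noise levels.

**Remark 2 (Relation to earlier analyses).** The ingredients above are classical. Identity (4) is the resolvent computation behind the continuity of the Kalman gain in [4, Proposition 22.2] and [5, Lemma 4.1]. The inequality $H^TB^{-1}H\preceq I$ appears in the proof of [5, Lemma 4.6]. Proposition 2 is the standard net argument [9, Theorem 4.6.1], specialized to Gaussian samples. Covariance-weighted norms and multiplicative comparison of covariances were used for the EnKF by Majda and Tong [10].

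Apart from [1], the closest result is that of Al-Ghattas and Sanz-Alonso [6]. They combine the continuity estimates of [5] with the covariance concentration theorem of Koltchinskii and Lounici [11]. Their bound involves effective dimensions in place of $m+n$, and we do not recover that feature. The simplification here comes from whitening before estimating, after which neither of those tools is needed.

## 4 Verification that the correction is necessary

Theorem 1(a) changes $c$, and Theorem 1(b) changes $c_2$. We now show that one of these changes must be made.

**Proposition 3 (Failure of the printed estimator).** *Fix $N\ge1$ and $c_1,c_2>0$, and let $n=2$ and $\eta=\frac12$. Inequality (2) with the constant (3) fails for some problem with $m=1$. It also fails for some problem with $C=I$.*

*Proof.* Let $0<\gamma\le1$ and $\mu>0$. Let $\mathbf 1\in\mathbb R^m$ be the vector of ones and $P=\mathbf 1\mathbf 1^T/m$. Consider

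$$
C=\gamma I,\qquad A=\tfrac1m[\mathbf 1,\ \mathbf 0],\qquad \Sigma=\tfrac\gamma m(I-P)+\mu P,\qquad \mathbf u_0=\mathbf 0,\qquad \mathbf d=\mathbf 1 .
$$

Take $t=m/4$ and $\varepsilon=t(t+\gamma)$, so that $m^2/16\le\varepsilon\le5m^2/16$. Put $X=m^2/\gamma\ge1$.

*The claimed bound.* Here $\alpha=1/m$, $\|A^T\|_\infty=1$ and $B=\frac\gamma mI+\mu P$. As $\mu\to0$,

$$
\beta\to\frac m\gamma,\qquad \rho\to\frac m2,\qquad c\to1+\frac{3m+4}\gamma\le\frac{8m}\gamma,\qquad
m\|\Sigma^{1/2}\|_\infty^2\to4\gamma\Big(1-\frac1m\Big)^2 .
$$

For small $\mu$, therefore, $\varepsilon$ lies in the range of (2), $c\varepsilon<3mX$, and $m\|\Sigma^{1/2}\|_\infty^2\le4\gamma$. Since $t,\varepsilon\ge m/16$, this gives

$$
\mathcal F\le11e^{-c_3X},\qquad c_3=\min\Big(\frac{c_2}{256},\ \frac1{4096\,c_1}\Big).
\tag{8}
$$

*The actual error.* Let $\mathbf x,\mathbf y\in\mathbb R^N$ list the first and second coordinates of the $\boldsymbol\delta^{(i)}$. They are independent $\mathcal N(0,\gamma I)$ vectors, with entry averages $\bar x$ and $\bar y$. The second coordinate of $\mathbf u^{MAP}$ is zero. Because $\widehat B\mathbf 1=\big(\mu+\|\mathbf x\|^2/(Nm)\big)\mathbf 1$, the second coordinate of $\mathbf u_N^{EnKF}$ is

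$$
Y_\mu=\bar y+\frac{(\mathbf x^T\mathbf y)\,(m-\bar x+\mathbf 1^T\bar{\boldsymbol\sigma})}{Nm\mu+\|\mathbf x\|^2},
\qquad \mathbf 1^T\bar{\boldsymbol\sigma}\sim\mathcal N(0,m\mu/N).
$$

As $\mu\to0$, $Y_\mu$ converges in distribution to $Y=\mathbf w^T\mathbf y$, where $w_i=1/N+(m-\bar x)x_i/\|\mathbf x\|^2$. Since $\mathbf w^T\mathbf x=m$, we have $\|\mathbf w\|\ge m/\|\mathbf x\|$. Given $\mathbf x$, the variable $Y$ is thus a centered Gaussian with standard deviation at least $m\sqrt\gamma/\|\mathbf x\|$. With $Z\sim\mathcal N(0,1)$,

$$
\liminf_{\mu\to0}\mathbb P[e_{\mathbf u}>c\varepsilon]\ \ge\ \mathbb P[|Y|>3mX]\ \ge\ \mathbb P[|Z|>1]\ \mathbb P\Big[\frac{\|\mathbf x\|}{\sqrt\gamma}<\frac1{3X}\Big]\ \ge\ a_NX^{-N}.
\tag{9}
$$

Here $a_N>0$ depends only on $N$, because the standard Gaussian density is bounded below on the unit ball.

For large $X$, the lower bound (9) exceeds the upper bound (8), so (2) fails for small $\mu$. We can make $X$ large with $m=1$ and $\gamma$ small, or with $\gamma=1$ and $m$ large. ∎

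**Remark 3 (Origin of the discrepancy).** The two cases correspond to two steps in equation (24) of [1]. That equation uses the threshold $\varepsilon\|C\|_\infty$ with the probability belonging to the threshold $\varepsilon$. It also uses $\|A\|_\infty^2$ where submultiplicativity gives $\|A\|_\infty\|A^T\|_\infty$. In addition, the dimension-free covariance bound in Proposition 2 of [1] does not hold: for $C=I$ and $N=1$, $\|\widehat C-C\|_\infty\to\infty$ in probability as $n\to\infty$.

## 5 Conclusion

One error identity and one Gaussian event give the non-asymptotic EnKF bound of [1] in two forms: with absolute constants in the probability, and with the printed constant $c$. In both, a single exponential replaces the five-term failure probability. The two forms cannot be combined, since with the printed $c$ the constants in the probability must depend on both the dimensions and the prior covariance. We do not claim that the exponents in Theorem 1(b) are optimal.
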